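# A short proof of stability and likelihood asymptotics for the adjacent-category autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osse, Debaly, Marchand and Montoro Girona (2023) state that their adjacent-category autoregression has a unique stationary ergodic solution when the feedback coefficients lie in $(-1,1)$, and that its maximum likelihood estimator is consistent and asymptotically Gaussian. We give a short, self-contained proof under the same parameter and moment conditions. Stability comes from one observation: with positive probability, the noise stays forever outside geometrically shrinking intervals around the thresholds of a reference path, and then all paths agree with that one. The proof uses no maximal coupling, renewal estimate or contraction condition on the lagged responses. We also show that the information matrix, assumed invertible in the original statement, is automatically so.

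## 1 Introduction

Many time series record an ordered category, such as the severity of a disease or the defoliation level of a forest. Fokianos and Kedem (2003) review regression models for such data, and Moysiadis and Fokianos (2014) study categorical models with a latent feedback process. Osse et al. (2023) combine feedback, covariates and adjacent-category logits in their *ACAR* model.

Their main theoretical result has two parts. Their Proposition 1 constructs the stationary process, and their Proposition 2 gives the asymptotics of the estimator, on which their two tests rest. They deduce the first part from the theory of chains with complete connections in Truquet (2020). For the second, they refer to proofs written for other models.

The difficulty lies in the first part. Feedback makes the response depend on its entire past, so no finite run of agreement forces two paths to merge. The coefficients of the lagged response are unrestricted, so the usual contraction conditions need not hold.

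In this note we prove both parts directly. The only limit theorems used are the ergodic theorem, its uniform version and the martingale central limit theorem. Section 2 states the results, Section 3 compares the argument with earlier work, and the Appendix contains the proofs.

## 2 Materials and methods

**Notations and conventions.** We write $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|_1$ for the induced matrix norm. For $y\in\{0,\dots,K\}$, let $\overline y=(\mathbf 1\{y=k\})_{1\le k\le K}$. All $\sigma$-fields are completed.

### 2.1 General formulation

For $x\in\mathbb R^K$ and $0\le j\le K$, set
$$
\lambda_j(x)=x_1+\dots+x_j,\qquad \psi(x)=\log\sum_{i=0}^K e^{\lambda_i(x)},\qquad \pi_j(x)=e^{\lambda_j(x)-\psi(x)},
$$
with $\lambda_0=0$. Thus $\log(\pi_j(x)/\pi_{j-1}(x))=x_j$ for $j\ge1$. Given covariates $X_t\in\mathbb R^P$, the ACAR model is
$$
Y_t=j\iff \sum_{i<j}\pi_i(\eta_t)\le U_t<\sum_{i\le j}\pi_i(\eta_t), \tag{1}
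$$
$$
\eta_t=\omega+\Gamma X_{t-1}+A\overline Y_{t-1}+B\eta_{t-1},\qquad t\in\mathbb Z. \tag{2}
$$
Every row of $\Gamma$ is $\gamma^\top$, every row of $A$ is $\alpha^\top$, and $B=\mathrm{diag}(\beta_1,\dots,\beta_K)$. The noise $U_t$ is uniform on $(0,1)$ and independent of $\mathcal F_{t-1}$, where $\mathcal F_t=\sigma(X_s,U_s:s\le t)$. Covariates may depend on present and past noise. A solution is *non-anticipative* if it is adapted to $(\mathcal F_t)$.

**Proposition 1.** *Let $(X_t,U_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $\mathbb E\log^+|X_0|_1<\infty$, and let $\max_k|\beta_k|<1$. Then (1)–(2) has a non-anticipative, stationary and ergodic solution $(Y_t,X_t,\eta_t)_{t\in\mathbb Z}$, and every stationary solution equals it almost surely. For $r\ge1$, $\mathbb E|X_0|_1^r<\infty$ implies $\mathbb E|\eta_0|_1^r<\infty$.*

**On the noise.** Osse et al. use the independence of $U_t$ and $\mathcal F_{t-1}$ implicitly: it makes the $\pi_j(\eta_t)$ conditional probabilities and the score a martingale difference. It has to be read as part of the model, because uniqueness fails without it.

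To see this, take $K=P=1$, i.i.d. uniform $U_t$ and $\varepsilon_t=\log(U_t/(1-U_t))$. Then (1) reads $Y_t=\mathbf 1\{\eta_t+\varepsilon_t\ge0\}$. With $X_{t-1}=\varepsilon_{t-1}/2-\varepsilon_t$ and $(\omega,\gamma,\alpha,\beta)=(-1,1,2,1/2)$, both $(Y_t,\eta_t)=(1,2-\varepsilon_t)$ and $(Y_t,\eta_t)=(0,-2-\varepsilon_t)$ are adapted, stationary and ergodic solutions.

### 2.2 Statistical inference

Let $\theta=(\omega,\gamma,\alpha,\beta)$ range over a compact set $\Theta\subset\mathbb R^{3K+P}$ on which $\max_k|\beta_k|<1$. The data come from the solution with parameter $\theta_0\in\Theta$. Define
$$
\eta_t(\theta)=\sum_{i\ge0}B^i\big(\omega+\Gamma X_{t-1-i}+A\overline Y_{t-1-i}\big), \tag{3}
$$
so that $\eta_t(\theta_0)=\eta_t$. With $T_t=(\mathbf 1\{Y_t\ge k\})_{1\le k\le K}$, the negative log-likelihood of one observation is
$$
\ell_t(\theta)=\psi(\eta_t(\theta))-T_t^\top\eta_t(\theta).
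$$
Let $\tilde\eta_t(\theta)$ and $\tilde\ell_t(\theta)$, $t\ge1$, be the versions computed by running (2) from arbitrary fixed values at time $0$. The estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of $Q_n=n^{-1}\sum_{t=1}^n\tilde\ell_t$.

Write $D_t(\theta)$ for the Jacobian matrix of $\eta_t(\theta)$, and set
$$
e_t(\theta)=T_t-\nabla\psi(\eta_t(\theta)),\qquad s_t(\theta)=-D_t(\theta)^\top e_t(\theta),
$$
$$
h_t(\theta)=D_t(\theta)^\top\nabla^2\psi(\eta_t(\theta))D_t(\theta).
$$
These are the quantities $e_t,s_t,h_t$ of Osse et al. in matrix form. Finally, let $L=\mathbb E\,s_0(\theta_0)s_0(\theta_0)^\top$ and $J=\mathbb E\,h_0(\theta_0)$.

**Proposition 2.** *Let $(X_t,U_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $\mathbb E|X_0|_1<\infty$. Assume that, for $\theta\in\Theta$,*
$$
\eta_0(\theta)=\eta_0(\theta_0)\ \text{a.s.}\quad\Longrightarrow\quad\theta=\theta_0. \tag{4}
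$$

1. *Almost surely, $\hat\theta_n\to\theta_0$.*
2. *If also $\mathbb E|X_0|_1^2<\infty$ and $\theta_0$ is interior to $\Theta$, then $J$ is invertible, $L=J$, and*
$$
\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,J^{-1}LJ^{-1})=\mathcal N(0,J^{-1}).
$$

## 3 Existing proofs of stability

Two earlier approaches allow feedback with no restriction on $\alpha$. Truquet (2020) applies maximal couplings and bounds the loss of memory through an auxiliary Markov chain, following Bressaud, Fernández and Galves (1999). He then takes limits of finite-dimensional laws, extends them by Kolmogorov's theorem, and verifies the transition kernel, stationarity, uniqueness and ergodicity. Doukhan, Neumann and Truquet (2020) combine maximal coupling with a drift condition, random subsampling, return-time estimates and Wasserstein convergence.

Both results cover many more models than (1)–(2). However, both assume strictly exogenous covariates and give uniqueness in law. In general, this does not make the solution a function of the given noise, as the examples of Doukhan and Truquet (2026) show. Contraction arguments (Debaly and Truquet, 2021, 2023) do give such a function, but they restrict $\alpha$.

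The principle behind our proof is an old one: find an event of positive probability that erases the past, then use ergodicity. This is the method of renovating events (Borovkov and Foss, 1992), which is closely related to coupling from the past (Propp and Wilson, 1996). Debaly and Truquet (2021), Truquet (2023, Theorem 3) and Franchi and Truquet (2024) apply it to categorical models with covariates and finitely many lags.

For infinite memory, the closest construction is that of Comets, Fernández and Ferrari (2002). They use a specially built partition of the unit interval, and their regeneration probability is an infinite product. A similar product bounds the probability that two maximally coupled paths agree forever in Doukhan, Neumann and Truquet (2020, Section 3.3).

**Our contribution.** What we add is the choice of the event. On the logit scale, changing the responses before time $s$ moves each threshold at time $t\ge s$ by at most $Cb^{t-s}$, where $b<1$, whatever the covariates. A logistic variable avoids any set of length $2a$ with probability at least $e^{-a}$, however large $a$ is. A single product therefore controls all pasts at once, using the noise and the partition already present in (1). Existence, uniqueness, adaptedness and ergodicity all follow from that event.

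## 4 Discussion and perspectives

The proof of Proposition 2 follows the classical Wald–Cramér scheme, as in Straumann and Mikosch (2006), and we claim no novelty for the scheme. It is short here because $T_t$ is a bounded sufficient statistic. One random envelope then controls the likelihood, its derivatives and the initialization error.

Deducing invertibility from identifiability is a device familiar from GARCH models (Francq and Zakoïan, 2004). Here it takes a few lines, because the right side of (2) is linear in the parameter.

The stability proof uses the adjacent-category link only through the Lipschitz continuity of its cumulative logits. It therefore applies unchanged to the baseline-category model. We do not revisit the two tests of Osse et al.

## Appendix

### Proof of Proposition 1

**The logit scale.** Fix $b$ with $\max_k|\beta_k|<b<1$. By the logarithmic moment and the Borel–Cantelli lemma, almost surely $|X_{-i}|_1\le b^{-i/2}$ for all large $i$. Hence
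$$
\eta_t[y]=\sum_{i\ge0}B^i\big(\omega+\Gamma X_{t-1-i}+A\overline y_{t-1-i}\big)
$$
converges for all $t$ and all $y\in\{0,\dots,K\}^{\mathbb Z}$ simultaneously. Put
$$
\varepsilon_t=\log\frac{U_t}{1-U_t},\qquad c_j(x)=\log\sum_{i<j}e^{\lambda_i(x)}-\log\sum_{i\ge j}e^{\lambda_i(x)},\quad 1\le j\le K.
$$
Taking logits in (1) shows that $(y_t,\eta_t[y])_{t\in\mathbb Z}$ solves the model exactly when, for all $t$,
$$
y_t=\Phi_t(y):=\#\{j:c_j(\eta_t[y])\le\varepsilon_t\}.
$$

Each $\lambda_i$ is $1$-Lipschitz for $|\cdot|_1$, so each $c_j$ is $2$-Lipschitz. Consequently, if $s\le t$ and $y,y'$ agree on $[s,t)$, then
$$
|c_j(\eta_t[y])-c_j(\eta_t[y'])|\le Cb^{t-s},\qquad C=\frac{4\|A\|_1}{1-b}. \tag{5}
$$
The logistic density of $\varepsilon_t$ is symmetric and decreases away from $0$. So for any Borel set $S$ of Lebesgue measure at most $2a$,
$$
\mathbb P(\varepsilon_t\notin S)\ge\mathbb P(|\varepsilon_t|>a)=\frac2{1+e^a}\ge e^{-a}. \tag{6}
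$$

**An event that erases the past.** For $s\in\mathbb Z$, define a reference path by $y^s_t=0$ for $t<s$ and, recursively, $y^s_t=\Phi_t(y^s)$ for $t\ge s$. Let
$$
R_s=\big\{\,|\varepsilon_t-c_j(\eta_t[y^s])|>Cb^{t-s}\ \text{ for all }t\ge s\text{ and }1\le j\le K\,\big\}.
$$
At time $t$, this asks $\varepsilon_t$ to avoid $K$ intervals of length $2Cb^{t-s}$ with $\mathcal F_{t-1}$-measurable centers. Successive conditioning and (6) give
$$
\mathbb P(R_s)\ge\prod_{m\ge0}e^{-KCb^m}=e^{-KC/(1-b)}>0.
$$
The events $R_s$ are the time shifts of one event determined by $(X,U)$. By Birkhoff's ergodic theorem, almost surely $R_s$ occurs for arbitrarily negative $s$.

On $R_s$, a displacement of the size allowed by (5) cannot carry a threshold across $\varepsilon_t$. Thus, for every sequence $y$ and every $t\ge s$,
$$
y=y^s\text{ on }[s,t)\quad\Longrightarrow\quad\Phi_t(y)=y^s_t. \tag{7}
$$
The premise is empty when $t=s$. Induction on $t$ therefore gives, on $R_s$,
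$$
y_t=\Phi_t(y)\text{ for all }t\ge s\quad\Longrightarrow\quad y=y^s\text{ on }[s,\infty). \tag{8}
$$

**Existence.** Whenever $R_s$ occurs, (8) shows that all the paths $y^u$, $u\le s$, agree on $[s,\infty)$. Hence $Y_t=\lim_{u\to-\infty}y^u_t$ exists almost surely for every $t$, and $Y=y^s$ on $[s,\infty)$ for each such $s$. By (7), $Y_t=\Phi_t(Y)$ for all $t$. So $Y$ and $\eta_t=\eta_t[Y]$ solve the model.

By construction, $(Y_t,X_t,\eta_t)$ is a measurable function of $(X_{t-i},U_{t-i})_{i\ge0}$, and the function does not depend on $t$. The solution is therefore non-anticipative, stationary and ergodic.

**Uniqueness and moments.** Let $(Y',X,\eta')$ be a stationary solution. Since $B^m\eta'_{t-m}\to0$ in probability, iterating (2) gives $\eta'_t=\eta_t[Y']$ almost surely. Thus $Y'_t=\Phi_t(Y')$ for all $t$. Applying (8) at arbitrarily negative $s$ gives $Y'=Y$, and hence $\eta'=\eta$. The moment assertion follows from Minkowski's inequality applied to the series $\eta_0[Y]$. ∎

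### Proof of Proposition 2

We use two standard theorems.

* *Uniform ergodic theorem* (Ranga Rao, 1962). If $(f_t)$ is a stationary ergodic sequence of random continuous functions on a compact set $\Theta$ and $\mathbb E\sup_\Theta|f_0|<\infty$, then almost surely $n^{-1}\sum_{t=1}^nf_t$ converges uniformly to the continuous function $\mathbb Ef_0$.
* *Martingale central limit theorem* (Billingsley, 1961, with the Cramér–Wold device). If $(m_t)$ is a stationary, ergodic, square-integrable martingale difference sequence, then $n^{-1/2}\sum_{t=1}^nm_t\Rightarrow\mathcal N(0,\mathbb Em_0m_0^\top)$.

**The exponential family.** The derivatives of $\psi$ of orders one to three are the mean, covariance and third central moments of $(\mathbf 1\{y\ge k\})_k$ when $y$ has law $\pi(x)$. They are therefore bounded. This vector takes $K+1$ affinely independent values, each with positive probability, so $\nabla^2\psi$ is positive definite. By (1),
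$$
\mathbb E(T_t\mid\mathcal F_{t-1})=\nabla\psi(\eta_t),\qquad \mathrm{Var}(T_t\mid\mathcal F_{t-1})=\nabla^2\psi(\eta_t). \tag{9}
$$
The function $\eta_t(\cdot)$ is $\mathcal F_{t-1}$-measurable, and the chain rule gives
$$
\nabla\ell_t=s_t,\qquad \nabla^2\ell_t=h_t-\sum_{k=1}^Ke_{k,t}\nabla^2\eta_{k,t}. \tag{10}
$$

**One envelope.** Choose $\rho$ with $\max_\Theta\max_k|\beta_k|<\rho<1$, and let
$$
W_t=\sum_{i\ge0}\rho^i(1+|X_{t-1-i}|_1)\ge1.
$$
This variable is integrable, and it is square integrable when $X_0$ is. Write $\|f\|$ for the largest absolute value on $\Theta$ of the coordinates of $f$ and their partial derivatives of order at most two.

We have $\|B^i\|=O(\rho^i)$ and $\tilde\eta_t(\theta)-\eta_t(\theta)=B^{t-1}(\tilde\eta_1(\theta)-\eta_1(\theta))$. Together with (3), these give
$$
\|\eta_t(\cdot)\|\le\kappa W_t,\qquad \|\tilde\eta_t(\cdot)-\eta_t(\cdot)\|\le V\rho^t,
$$
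for a constant $\kappa$ and an almost surely finite variable $V$. Apply (10), its analogue for $\tilde\ell_t$, and the bounds on the derivatives of $\psi$. After enlarging $\kappa$ and $V$, we obtain
$$
\sup_\Theta\big(|\ell_t|+|s_t|_1\big)\le\kappa W_t,\qquad \|\ell_t\|\le\kappa W_t^2,\qquad \|\tilde\ell_t-\ell_t\|\le V\rho^tW_t^2. \tag{11}
$$
Since $\mathbb EW_0<\infty$, we have $\sum_{t\ge1}\rho^tW_t^2\le(\sum_{t\ge1}\rho^{t/2}W_t)^2<\infty$ almost surely. Therefore
$$
\Big\|Q_n-\frac1n\sum_{t=1}^n\ell_t\Big\|=O(1/n)\quad\text{a.s.} \tag{12}
$$

**Consistency.** By (11), (12) and the uniform ergodic theorem, almost surely $Q_n\to Q:=\mathbb E\ell_0$ uniformly on $\Theta$. By (9),
$$
Q(\theta)-Q(\theta_0)=\mathbb E\big[\psi(\eta_0(\theta))-\psi(\eta_0)-\nabla\psi(\eta_0)^\top(\eta_0(\theta)-\eta_0)\big].
$$
Strict convexity of $\psi$ and (4) make this positive for $\theta\ne\theta_0$. Since $Q$ is continuous and $\Theta$ is compact, $\hat\theta_n\to\theta_0$ almost surely.

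**The information matrix.** Assume now the conditions of part 2. By (9)–(11), $s_t(\theta_0)$ is a stationary, ergodic, square-integrable martingale difference sequence, and
$$
L=J=\mathbb E\nabla^2\ell_0(\theta_0).
$$

Suppose that $v^\top Jv=0$. Positive definiteness of $\nabla^2\psi$ and stationarity give $D_t(\theta_0)v=0$ almost surely for all $t$. Write the recursion satisfied by (3) as $\eta_t(\theta)=G_t(\theta,\eta_{t-1}(\theta))$, where
$$
G_t(\theta,x)=\omega+\Gamma X_{t-1}+A\overline Y_{t-1}+Bx
$$
is linear in $\theta$. Differentiating at $\theta_0$ in the direction $v$ yields $G_t(v,\eta_{t-1})=0$. Hence $\eta_t=G_t(\theta_0+\delta v,\eta_{t-1})$ for every $\delta$.

Take $\delta\ne0$ small enough that $\theta_0+\delta v\in\Theta$. Iterating the last identity, as in the uniqueness proof above, gives $\eta_0=\eta_0(\theta_0+\delta v)$ almost surely. By (4), $v=0$. So $J$ is invertible.

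**Asymptotic normality.** Almost surely, for large $n$, $\hat\theta_n$ lies in an open ball around $\theta_0$ contained in $\Theta$. Then
$$
0=\nabla Q_n(\theta_0)+J_n(\hat\theta_n-\theta_0),\qquad J_n=\int_0^1\nabla^2Q_n\big(\theta_0+u(\hat\theta_n-\theta_0)\big)\,du.
$$
By (11), (12) and the uniform ergodic theorem, $\nabla^2Q_n$ converges uniformly to the continuous function $\mathbb E\nabla^2\ell_0$, almost surely. Consistency then gives $J_n\to J$. Using (12) once more, together with the martingale central limit theorem, we conclude that
$$
\sqrt n(\hat\theta_n-\theta_0)=-J^{-1}\frac1{\sqrt n}\sum_{t=1}^ns_t(\theta_0)+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N(0,J^{-1}).\qquad ∎
$$
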